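\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\mvec}{\mathbf{m}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample-efficient polynomial-time estimators\\ for arbitrary spherical Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a mixture of $k$ spherical Gaussians in $d$ dimensions to $\ell_1$
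distance $\eps$ takes $\Omega(kd/\eps^2)$ samples. We give an improper
estimator that uses $\cO(k^2d/\eps^2)+\poly(k/\eps)$ samples and runs in time
$d^3\poly(k/\eps)$. The means, the weights and the $k$ variances are all
unknown and unrestricted. Time polynomial jointly in $d$, $k$ and $1/\eps$ was
previously known only when the components share one variance. The optimal
dependence $d/\eps^2$ had been attained efficiently only for fixed $k$, a
shared variance and bounded means.

For a shared unknown variance we also give a proper estimator that uses
$\cO(k^2(d+\log\frac k\eps)/\eps^2)$ samples and time $d^3(k/\eps)^{\cO(k^2)}$.
In the same setting, Acharya, Jafarpour, Orlitsky and Suresh used
$\cO(k^9d\log^2d/\eps^4)$ samples.
\end{abstract}

\section{Introduction}
\subsection{Background}
A spherical Gaussian mixture is a density on $\RR^d$ of the form
\[
f=\sum_{i=1}^k w_ip_i,\qquad p_i=N(\mu_i,\sigma_i^2I).
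\]
It is a basic model for data that come from several populations, each with its
own location and spread. When the populations overlap, recovering the
parameters can take a number of samples exponential in $k$~\cite{MV}.
Recovering the density does not. In \emph{density estimation} we receive
independent samples from $f$ and seek $\hat f$ with $\|f-\hat f\|_1\le\eps$.
The estimator is \emph{proper} if $\hat f$ is itself a mixture of $k$ spherical
Gaussians.

\subsection{Sample and time complexity}
If time is ignored, $\widetilde\Theta(kd/\eps^2)$ samples are necessary and
sufficient~\cite{AJOS,ABH}, but the estimator behind the upper bound takes time
exponential in $d$. Two questions follow. Can the time be polynomial in all of
$d$, $k$ and $1/\eps$? Can a fast estimator keep the dependence $d/\eps^2$? Each
was recently answered, by a different algorithm, for mixtures whose variances
are equal. We answer both with one algorithm, for arbitrary variances.

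\subsection{Previous and new results}
\subsubsection{Polynomial-time estimation}
Acharya, Jafarpour, Orlitsky and Suresh~\cite{AJOS} learned mixtures with a
common unknown variance from $\cO(k^9d\log^2d/\eps^4)$ samples, in time
$\widetilde\cO_{k,\eps}(d^3)$ with a factor exponential in $k^2$. For a common
variance, Diakonikolas and Kane reduced the time to
quasi-polynomial~\cite{DK20}, and then to polynomial when the means lie in a
ball of radius $\cO(\sqrt{\log k})$~\cite{DK24}. Tuan and Hiep~\cite{TH} removed
the restriction on the means. Their learner, the closest predecessor of ours,
uses $\poly(d,k,1/\eps)$ samples and time and needs a common variance. Unequal
variances are covered by the estimator of Chen and Kalavasis~\cite{CK} for
general covariances. It costs $d^{\cO(\log^2k+\log(1/\eps))}$ when the variances
are within a constant factor of each other and the weights are at least
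$1/\poly(k)$.

Our main result, Theorem~\ref{thm:main}, learns \emph{every} mixture of $k$
spherical Gaussians with
\[
\cO\Big(\frac{k^2d}{\eps^2}\Big)+\Big(\frac k\eps\Big)^{\cO(1)}\ \text{samples}
\qquad\text{in time}\qquad d^3\Big(\frac k\eps\Big)^{\cO(1)}.
\]
To our knowledge, no polynomial time bound was known for this class with any
number of samples.

\subsubsection{Proper estimation}
The estimator of~\cite{AJOS} is proper. Doss, Wu, Yang and Zhou~\cite{DWYZ}
asked for an efficient estimator that needs $d/\eps^2$ samples rather than
$d/\eps^4$. He and Cheng~\cite{HC} gave a proper one, in the stronger Hellinger
distance, for unit variance and means in a ball of fixed radius. Their sample
bound has a constant that depends on $k$ and the radius, and the exponent of
their running time is exponential in $k$. Theorem~\ref{thm:proper} works in the
setting of~\cite{AJOS}, with unbounded means, and uses
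$\cO(k^2(d+\log\frac k\eps)/\eps^2)$ samples and time $d^3(k/\eps)^{\cO(k^2)}$.

\medskip
Some limitations remain. The estimator of Theorem~\ref{thm:main} is improper,
like those of~\cite{DK20,DK24,TH,CK}. The exponent of $k/\eps$ in it is an
absolute constant, but an enormous one, so the algorithm is not practical. We
count real arithmetic operations, whereas~\cite{TH} also treats bit complexity.
The leading term of both sample bounds is $k$ times the lower bound.

\subsection{The approach and technical contributions}
We start from the implicit moment method of Liu and Li~\cite{LL} and
Diakonikolas and Kane~\cite{DK24}. It builds, one degree at a time, small
subspaces that nearly contain the tensors $\mu_i^{\otimes s}$. From~\cite{LL} we
also take the use of sample differences, and of separating directions to isolate
a group of components. As in~\cite{TH}, we split each sample into noisy
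views~\cite{LDWR}, select on one view, and estimate on the others. Three further
ideas are needed.

\textbf{A spectral bound in place of low rank.} With unequal variances the views
are correlated, and the moment matrices no longer have rank $k$. We arrange that
every surviving component has a small \emph{nonnegative} correlation. The
matrices are then positive semidefinite, and Mehler's formula shows that only
polynomially many of their eigenvalues are significant.

\textbf{Separating directions from gradients.} A distant component of small
weight can ruin a moment estimate while being too rare to be learned from that
estimate. We show that if a component inflates the second moment of a
polynomial, then the gradient of that polynomial, at a point formed from two of
its samples, gives with noticeable probability a half-space that cuts the
component off. Finding these half-spaces involves no averaging, so still rarer
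components cannot disturb it.

\textbf{A weighted regression step.} Projecting on the top principal
components~\cite{VW} loses $(d/n)^{1/4}$ with $n$ samples. He and
Cheng~\cite{HC} observed that the loss comes from the terms linear in the missed
part of the means, and that these can be estimated separately. Their estimate
uses Hermite polynomials of degree up to $2k-1$. We use one regression on
bounded ratios of densities. This needs no bound on the means and only
$\cO(kd/\eps^2)$ samples.

Our final fit approximates square roots of density ratios by polynomials and
maximizes the likelihood over sums of their squares, following Chen and
Kalavasis~\cite{CK}. We optimize greedily, in the manner of Li and
Barron~\cite{LB}.

Section~\ref{sec:prelim} sets up notation and the fitting procedure.
Section~\ref{sec:main} presents the main algorithm, and
Section~\ref{sec:proper} the proper one. The remaining proofs are in the
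appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor,
$\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm. The
density of $N(c,vI)$ is $\phi_{c,v}$, and $\phi=\phi_{0,1}$. The letters $Z$ and
$G$, with or without subscripts, denote independent standard Gaussian vectors.
The letter $C$ denotes absolute constants that may change from line to line.
Sample sizes are rounded up.

For a subspace $U$, let $P_U$ and $P_U^\perp$ be the projections on $U$ and
$U^\perp$, and put
\[
p_i^U=N(P_U\mu_i,\sigma_i^2I_d),\qquad f_U=\sum_iw_ip_i^U .
\]
Arithmetic, elementary functions, and uniform or Gaussian draws have unit cost,
and diagonalizing a symmetric $m\times m$ matrix costs $\cO(m^3)$. Replacing
$\eps$ by a small constant multiple of itself changes none of our bounds. We
therefore prove error bounds $\cO(\eps)$, and assume that $1/\eps$, and hence
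$\Gamma=k/\eps$, exceeds a large absolute constant.

\subsection{Fitting from a pool of candidates}
For a finite pool we use the Scheff\'e tournament.
\begin{Fact}[\cite{DL}, see also \cite{AJOS}]\label{fact:scheffe}
Let $\cF$ be a finite set of densities, one of which is within $\eps$ of $f$.
Using $\cO(\eps^{-2}\log|\cF|)$ samples from $f$, and
$\cO(\eps^{-2}|\cF|^2\log|\cF|)$ draws from and evaluations of members of $\cF$,
one can find with probability $0.99$ a member within $\cO(\eps)$ of $f$.
\end{Fact}

The main algorithm needs an infinite pool. A \emph{frame} of dimension $D$ and
size $S\ge D$ is a map $\Phi:\RR^d\to\RR^D$, given together with a Gaussian
density $\gamma$, such that
\[
\int\Phi\Phi^{\top}\preceq I\qquad\text{and}\qquad|\Phi|^2\le S\gamma .
\]
Its \emph{atoms} are the functions $\ip u\Phi^2$ with $|u|\le1$. Each has
integral at most $1$. The frame \emph{$\alpha$-captures} a density $p$ if
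$\|\ip u\Phi-\sqrt p\|_2\le\alpha$ for some $|u|\le1$. By Cauchy--Schwarz, the
corresponding atom is then within $2\alpha$ of $p$ in $\ell_1$. These notions
are preserved by translating and dilating $\RR^d$.

\begin{Lemma}[Appendix~\ref{app:fit}]\label{lem:fit}
Let $\beta=(k+2)\alpha\le1/10$. Suppose we are given $J$ frames of size $S$, and
each component of weight at least $\alpha$ is $\alpha$-captured by one of them.
Using $\poly(JS/\alpha)$ samples, frame evaluations and other operations,
\textsc{Fit} finds with probability $0.999$ a function $\hat f>0$ with
$\|f-\hat f\|_1\le3\sqrt\beta$. It is an explicit nonnegative combination of
atoms and of the frames' Gaussians, and $\hat f/\int\hat f$ can be sampled by
rejection with $\cO(JS)$ expected trials.
\end{Lemma}

\subsection{Lower bound}
Any estimator needs $\Omega(kd/\eps^2)$ samples, even for unit
variances~\cite[Theorem 2]{AJOS}. So Theorem~\ref{thm:main} is optimal up to a
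factor $\cO(k)$ once $d\ge\poly(k/\eps)$, and Theorem~\ref{thm:proper} once
$d\ge\log(k/\eps)$. We do not know whether efficient estimators must pay this
factor.

\section{Mixtures with arbitrary variances}\label{sec:main}
\subsection{Description of \textsc{Learn Spheres}}
One might hope to sort the samples by variance and then apply an equal-variance
learner. We do this when $d$ is a very large power of $k/\eps$. In lower
dimension the sorting is not accurate enough.

\begin{Example}
The distributions $N(0,I)$ and $N(0,(1+d^{-1/2})I)$ have constant overlap, so
their samples cannot be separated. Their $\ell_1$ distance is also a constant,
so they cannot be merged. If the second is treated as having unit variance, its
estimate of $\mu\mu^\top$ has bias $d^{-1/2}I$, a matrix of full rank and
Euclidean norm $1$.
\end{Example}

The routine \textsc{Explore} deals with such mixtures directly. A \emph{tower}
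of height $t$ is a sequence of subspaces $W_0=\RR$ and
$W_s\subseteq W_{s-1}\otimes\RR^d$ for $1\le s\le t$. We store an orthonormal
basis of $W_s$ in the coordinates of $W_{s-1}\otimes\RR^d$. For a subspace $E$
of $(\RR^d)^{\otimes s}$, define the $E$-valued polynomial
\[
\Psi_E(y,g)=\mathrm{Re}\,P_E(y+\mathrm ig)^{\otimes s}/\sqrt{s!}.
\]
We have $P_{W_s}x^{\otimes s}=P_{W_s}\big((P_{W_{s-1}}x^{\otimes(s-1)})\otimes
x\big)$. So for $E=W_s$ or $E=W_{s-1}\otimes\RR^d$, both $\Psi_E$ and its
derivatives can be computed in time polynomial in $d$, $t$ and the dimensions of
the tower.

Let $A$ be a sufficiently large absolute integer constant. Given an integer $t$
with $A^5t\le d\le e^t$, put
\[
Q=e^{At},\quad N_t=Q^{2004},\quad R=A\sqrt t,\quad\rho=R/\sqrt d\le A^{-3/2},
\quad\kappa=10\rho,\quad\eta=e^{-6t}.
\]
The three \emph{views} of a sample $X$ are
\[
Y_l=\sqrt{\tfrac{1+2\kappa}3}\,X+\sqrt{1-\kappa}\,\Big(G_l-\tfrac13(G_0+G_1+G_2)\Big),
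\qquad l=0,1,2 .
\]

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \textsc{Explore}$(t)$. Every step uses fresh samples and fresh Gaussians.
\begin{enumerate}
\item Let $\cD$ consist of the unit vectors $Y_0/|Y_0|$ of $Q^{2003}$ samples.
\item For $s=1,\dots,t$, with $E=W_{s-1}\otimes\RR^d$ and $\Psi=\Psi_E$:
\begin{enumerate}
\item \textbf{Find directions.} Repeat $Q^{2003}$ times. Take views $Y_0,Y_0'$ of
two samples, a uniform $\theta\in[0,1]$, and $c,c'$ with $c+c'=\theta$ and
$c^2+c'^2=1$. Add to $\cD$ the direction of $\nabla_y|\Psi|^2$ at
$(cY_0+c'Y_0',G)$, if this gradient is nonzero.
\item \textbf{Filter and average.} Let
$\cK=\{y:\big||y|^2-d\big|\le4\rho d,\ \ip\evec y\le2R\ \ \forall\evec\in\cD\}$.
Let $\hat M$ be the symmetric part of the average, over $Q^{1000}$ samples, of
$\mathbf 1\{Y_0\in\cK\}\,\Psi(Y_1,G)\Psi(Y_2,G')^\top$.
\item \textbf{Truncate.} Let $W_s$ be spanned by the eigenvectors of $\hat M$
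with eigenvalue above $\eta$, keeping at most $Q^{339}$ of them.
\end{enumerate}
\item Output $\cD$ and the tower.
\end{enumerate}
\end{minipage}}
\end{center}

We run \textsc{Explore} on differences of samples to locate a point near a given
mean, and then around that point to obtain a frame. In high dimension this is
combined with a dimension reduction. There, given a subspace $U$ of codimension
$d'$, we write a point $x$ in the coordinates
\begin{equation}\label{eq:coords}
y=P_Ux,\qquad z=P_U^\perp x,\qquad r=|z|/\sqrt{d'},\qquad\omega=z/r,\qquad\xi=(y,r).
\end{equation}
A function of $\xi$ alone is called \emph{$U$-radial}. We also put
$b_i=P_U^\perp\mu_i/\sigma_i$. In the algorithm below, $C_1$ and $C_2$ are large
absolute constants.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \textsc{Learn Spheres}. Every step uses fresh samples.
\begin{enumerate}
\item \textbf{Moderate dimension:} If $d<\Gamma^{C_2}$, build the frames of
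Lemma~\ref{lem:frames}(a) with $\alpha=\eps^2/(k+2)$ and return the output of
\textsc{Fit}.
\item \textbf{Weighted spectral projection:} Compute the subspace $V$ of
Lemma~\ref{lem:pca} from $n=C_1k^2d/\eps^2$ samples. Enlarge it arbitrarily to
dimension $\lceil\Gamma\rceil$.
\item \textbf{Radial fit:} Apply Lemma~\ref{lem:radial} with $U=V$ to get
$\hat q$, $\nu_0$ and $\cG$. Put $\nu=\hat q+\nu_0$.
\item \textbf{Regression:} Draw $100kd/\eps^2$ samples $(\xi_l,\omega_l)$, in the
coordinates of $V$. Let $H$ be spanned by $V$ and the vectors
$\sum_l\frac{h(\xi_l)}{\nu(\xi_l)}\omega_l$, $h\in\cG$.
\item \textbf{Final fit:} Apply Lemma~\ref{lem:radial} with $U=H$ and return its
$\hat q$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Outline of correctness}
\textbf{Directions and towers.} A component of variance close to $1$ is exposed
by a direction if its mean is far from the origin, and is represented in the
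tower if its mean is near. Nothing is assumed about the other components. Let
$B=\lceil e^{227A}\rceil$.

\begin{Lemma}[Appendix~\ref{app:explore}]\label{lem:explore}
Let $A^5t\le d\le e^t$. Run \textsc{Explore}$(t)$ on a mixture of $K\le e^t$
spherical Gaussians. It takes time $e^{\cO(t)}$, and the numbers of samples and
of directions are at most $N_t$. Fix a component with $w_i\ge e^{-t}$ and
$|\sigma_i^2-1|\le N_t^{-2}$. With probability at least $1-e^{-t}$:
\begin{enumerate}
\item[(a)] if $|\mu_i|\ge B\sqrt t$, then $\ip\evec{\mu_i}>R$ for some $\evec\in\cD$;
\item[(b)] if $|\mu_i|\le\sqrt t$, then
$|P_{W_s}^\perp(\mu_i/2)^{\otimes s}|\le e^{-t}\sqrt{s!}$ for all $s\le t$.
\end{enumerate}
If all variances equal $1$, the same holds for the variant that sets $\kappa=0$
and keeps at most $K$ eigenvectors in each round.
\end{Lemma}

\textbf{Frames.} Part (a) yields a point within $\cO(\sigma_i\sqrt t)$ of
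$\mu_i$. Part (b), applied around that point with a larger $t$, yields a small
space of polynomials that nearly contains the Hermite expansion of $\sqrt{p_i}$.

\begin{Lemma}[Appendix~\ref{app:frames}]\label{lem:frames}
Let $\alpha$ be below a small absolute constant. With $\poly(kd/\alpha)$ samples
and time, and with probability at least $1-\alpha$, one can do the following.
\begin{enumerate}
\item[(a)] Compute a list of frames such that each component of weight at least
$\alpha$ is $\alpha$-captured by one of them. Their number, size and evaluation
time are $\poly(kd/\alpha)$.
\item[(b)] If all variances equal $1$ and $d\ge C\log(kd/\alpha)$, compute such a
list with at most $k$ frames, each of dimension at most $Ck\log(kd/\alpha)$.
\end{enumerate}
\end{Lemma}

Lemmas~\ref{lem:frames}(a) and~\ref{lem:fit}, with $\alpha=\eps^2/(k+2)$, already
give polynomial time.

\begin{Corollary}\label{cor:poly}
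Every mixture of $k$ spherical Gaussians can be learned to $\ell_1$ distance
$3\eps$, with probability $0.99$, in $\poly(kd/\eps)$ samples and time.
\end{Corollary}

\textbf{Weighted spectral projection.} The remaining steps reduce the number of
samples. The first finds a subspace that is close to each mean in units of that
component's own standard deviation.

\begin{Lemma}[Appendix~\ref{app:pca}]\label{lem:pca}
Draw $n\ge d$ samples, of which $n_i$ come from component $i$, and let
$\mathcal I=\{i:n_i\ge\max(2,nw_i/2)\}$. Then
$\EE\sum_{i\notin\mathcal I}w_i\le4k/n$. If $d\ge C\log n$, or if the variances
are known to be equal, one can compute in time $\cO(n^2d)$ a subspace $V$ of
dimension at most $2k$ such that, with probability $0.99$,
\[
\sum_{i\in\mathcal I}w_i|P_V^\perp\mu_i|^2/\sigma_i^2\le Ck\sqrt{d/n}.
\]
\end{Lemma}

\textbf{Radial fit.} Next we learn the projected mixture. We also obtain a
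function $\nu_0$ that dominates approximations of all but the very lightest
components. It keeps the regression weights bounded.

\begin{Lemma}[Appendix~\ref{app:radial}]\label{lem:radial}
Let $d\ge\Gamma^{C_2}$, $\Gamma\le\dim U\le\Gamma^{30}$ and
$\sum_iw_i|b_i|^2\le1$. From at most $d^{1/8}$ samples, in time
$d\,\Gamma^{\cO(1)}$, one can compute $U$-radial functions $\hat q>0$ and
$\nu_0\ge0$, and at most $\Gamma^{29}$ further $U$-radial functions spanning a
space $\cG$. All can be evaluated in time $d\,\Gamma^{\cO(1)}$. With probability
$0.98$:
\begin{enumerate}
\item[(a)] $\hat q$ is an output of \textsc{Fit}, $\|\hat q-f_U\|_1\le\Gamma^{-11}$,
and $\int\nu_0\le1$;
\item[(b)] whenever $w_i\ge\Gamma^{-24}$, some $h_i\in\cG$ has
$0\le h_i\le\Gamma^4\nu_0$ and $\|h_i-p_i^U\|_1\le\Gamma^{-23}$.
\end{enumerate}
\end{Lemma}

\textbf{Regression.} After Step 2 we essentially have $\sum_iw_i|b_i|^2\le\eps$,
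which by itself only gives $\|f-f_V\|_1\le\sqrt\eps$. The first-order part of
this error is governed by the conditional mean of $\omega$ given $\xi$. Step 4
removes it.

\begin{Lemma}[Appendix~\ref{app:regress}]\label{lem:regress}
Let $(\xi,\omega)$ be any random pair in which $\omega\in\RR^d$ and $\xi$ has a
density $g$ with respect to some measure. Put $\mvec=g\,\EE[\omega\mid\xi]$ and
$\tilde g=g\,\EE[\,|\omega|^2\mid\xi]/d$. Let $\tau\ge1$, let $\nu>0$ have
$\int\nu\le4$, and let $\tilde\mvec=\nu\sum_{i\le k}F_ic_i$ for bounded functions
$F_i$ and vectors $c_i$. Suppose that
\[
|\tilde\mvec|\le\tau\nu,\qquad\int|\mvec-\tilde\mvec|\le\frac{\eps^2}\tau,\qquad
\int(\tilde g-\nu)_+\le\frac{\eps^2}{\tau^2}.
\]
Draw $100kd/\eps^2$ independent copies $(\xi_l,\omega_l)$. With probability
$0.99$, every subspace $H$ that contains the vectors $\sum_lF_i(\xi_l)\omega_l$
satisfies $\int|P_H^\perp\mvec|\le5\eps$.
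\end{Lemma}

Together these steps give the main result.

\begin{Theorem}[Appendix~\ref{app:main}]\label{thm:main}
Let $f$ be any mixture of $k$ spherical Gaussians in $\RR^d$, and let
$0<\eps\le1/2$. Run with a suitable constant multiple of $\eps$,
\textsc{Learn Spheres} uses $\cO(k^2d/\eps^2)+(k/\eps)^{\cO(1)}$ samples and time
$d^3(k/\eps)^{\cO(1)}$. With probability at least $0.9$ it outputs $\hat f>0$
with $\|f-\hat f\|_1\le\eps$, and then evaluating $\hat f$ and sampling from
$\hat f/\int\hat f$ take expected time $d\,(k/\eps)^{\cO(1)}$.
\end{Theorem}

\section{Proper estimation with a common variance}\label{sec:proper}
If time exponential in $k$ is allowed, the regression weights can be guessed, and
Step 4 becomes one update of the EM type. The analysis rests on the following
expansion, which is also used for Theorem~\ref{thm:main}. It is an $\ell_1$
counterpart of~\cite[Lemma 1]{HC}.

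\begin{Lemma}\label{lem:taylor}
For arbitrary variances and subspaces $U\subseteq H$, with $z=P_U^\perp x$,
\[
\|f-f_H\|_1\le\sum_iw_i|b_i|^2+
\int\Big|\sum_iw_ip_i^U(x)\ip{P_H^\perp b_i}{z/\sigma_i}\Big|\,dx .
\]
\end{Lemma}
\begin{proof}
The second derivative of $\theta\mapsto\phi_{\theta b,1}$ has $\ell_1$ norm
$|b|^2\,\EE|\chi_1^2-1|\le|b|^2$. By Taylor's formula, $p_i$ is within
$|b_i|^2/2$ of $p_i^U(1+\ip{b_i}{z/\sigma_i})$, and $p_i^H$ is within
$|b_i|^2/2$ of $p_i^U(1+\ip{P_Hb_i}{z/\sigma_i})$. Subtract and sum over $i$.
\end{proof}

\begin{Theorem}\label{thm:proper}
Suppose that all components have the same unknown variance $\sigma^2$, and let
$0<\eps\le1/2$. From $\cO(k^2(d+\log\frac k\eps)/\eps^2)$ samples, in time
$d^3(k/\eps)^{\cO(k^2)}$, one can compute a mixture $\hat f$ of $k$ spherical
Gaussians with a common variance such that $\|f-\hat f\|_1\le\eps$ with
probability at least $0.9$.
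\end{Theorem}
\begin{proof}
Let $n=C_1k^2d/\eps^2$ and $\alpha=\eps^2/100$. The algorithm enumerates guesses
and uses the same batches of samples for all of them. We need only follow one
correct guess, each part of which is fixed before the later batches are drawn.

\emph{Variance.} Among $k+1$ samples consider the first pair $X,X'$ that share a
component. With probability $0.99$, $|X-X'|^2/(d\sigma^2)\in[1/C,C]$. So
geometric grids around all the pairwise values, with $\cO(k^2\sqrt d/\alpha)$
points in total, contain a $v$ with $|v/\sigma^2-1|\le\alpha/\sqrt d$. Guess $v$.

\emph{Grids.} Let $U$ be a subspace of dimension at most $3k$, and project on it
a batch of $n$ samples independent of $U$. With probability $0.99$, every
projected sample is within $L=C\sqrt{vk\log n}$ of its projected mean. A maximal
subset with pairwise distances above $2L$ then has at most $k$ points. We discard
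any guess for which it has more. Covering the balls of radius $3L$ around these
points gives a set $\mathrm{Grid}(U)$ of $(\Gamma\log n)^{\cO(k)}$ points. It
contains a point within $\alpha\sqrt v$ of $P_U\mu_i$ for every component seen in
the batch. The unseen components have expected total weight
$\sum_iw_i(1-w_i)^n\le k/n$.

\emph{Subspace.} Compute $V$ by Lemma~\ref{lem:pca} from $n$ samples, then compute
$\mathrm{Grid}(V)$, and remove the unseen components from $\mathcal I$. The
expected weight outside $\mathcal I$ is at most $5k/n$. Draw a further
$100kd/\eps^2$ samples $x_l$. For large $C_1$, with probability $0.98$ the weight
outside $\mathcal I$ is at most $\eps^2$ and no $x_l$ comes from outside
$\mathcal I$. By coupling, we may analyze this step with $f$ conditioned on
$\mathcal I$. Then $\sum_iw_i|b_i|^2\le\eps$, where $b_i=P_V^\perp\mu_i/\sigma$.

Guess points $a_i\in\mathrm{Grid}(V)$ and numbers $\nu_i\in\{0,\frac1k,\dots,2\}$,
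not all zero. On $V$, let $h_i=\phi_{a_i,v}$ and $\nu=\sum_i\nu_ih_i$. Let $H$ be
spanned by $V$ and the vectors $\sum_l(h_i/\nu)(P_Vx_l)\,x_l$ for which
$\nu_i>0$. In the correct guess, $\nu_i$ is $w_i(1+|b_i|^2)$ rounded up to a
multiple of $1/k$, and for $i\in\mathcal I$ the density $h_i$ is within $2\alpha$
of the marginal $g_i$ of $p_i$ on $V$, by~\eqref{eq:dist}. Apply
Lemma~\ref{lem:regress} with $\xi=P_Vx$, $\omega=P_V^\perp x/\sigma$, $\tau=1$ and
$\tilde\mvec=\sum_iw_ih_ib_i$. Here
\[
\mvec=\sum_iw_ig_ib_i,\qquad\tilde g\le\sum_iw_i(1+|b_i|^2)g_i .
\]
Hence $\int\nu\le3$, $|\tilde\mvec|\le\nu$, $\int|\mvec-\tilde\mvec|\le2\alpha$ and
$\int(\tilde g-\nu)_+\le4\alpha$, and the lemma gives
$\int|P_H^\perp\mvec|\le5\eps$. Integrating first over $z$ shows that the integral
in Lemma~\ref{lem:taylor} is at most $\int|P_H^\perp\mvec|$. Thus
$\|f-f_H\|_1\le6\eps$.

\emph{Selection.} For each guess, put in $\cF$ all $k$-component mixtures with
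variance $v$, means in $\mathrm{Grid}(H)$, and weights that are multiples of
$1/\lceil\Gamma\rceil$. With probability $0.99$, the components unseen by this
grid weigh at most $\eps$. So a member of $\cF$ is within $\cO(\eps)$ of $f$, and
we apply Fact~\ref{fact:scheffe}. The failure probabilities add up to less than
$0.1$.

We have $|\cF|\le\sqrt d\,(\Gamma\log n)^{\cO(k^2)}\le d^{3/4}\Gamma^{\cO(k^2)}$,
because $(\log n)^m\le(4m)^mn^{1/4}$. The same bound holds for the number of
guesses, and each guess costs $d^2\Gamma^{\cO(1)}$ for its regression and
projections. The sample and time bounds follow.
\end{proof}

\appendix
\section{Useful tools}
\subsection{Distances and tail bounds}
We often use that $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For such $x$ and
$v'=(1+x)v$, it gives $\mathrm{KL}(\phi_{a,v'}\,\|\,\phi_{a,v})\le dx^2/2$. Since
KL divergence bounds both $\frac12\|p-q\|_1^2$ and $\|\sqrt p-\sqrt q\|_2^2$,
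\begin{equation}\label{eq:dist}
\|\phi_{a',v'}-\phi_{a,v}\|_1\le\frac{|a-a'|}{\sqrt{v'}}+\sqrt d\,|x|,\qquad
\big\|\sqrt{\phi_{a,v'}}-\sqrt{\phi_{a,v}}\big\|_2\le\sqrt d\,|x| .
\end{equation}
For a positive semidefinite matrix $\Sigma$ and $x>0$, by~\cite[Lemma 1]{LM},
\begin{equation}\label{eq:lm}
\Pr\big(|Z^\top\Sigma Z-\tr\,\Sigma|>2|\Sigma|\sqrt x+2\|\Sigma\|x\big)\le2e^{-x}.
\end{equation}

\begin{Lemma}\label{lem:typical}
Let $Y=a+\sqrt uZ$, $T=ud+|a|^2$ and $\rho=R/\sqrt d\le1$. Call $Y$ \emph{typical}
if $\big||Y|^2-T\big|\le\rho T$ and $|\ip aZ|\le R|a|/4$. Then $Y$ is typical with
probability at least $1-4e^{-R^2/36}$.
\end{Lemma}
\begin{proof}
Let $x=R^2/36$. Except with probability $4e^{-x}$, we have
$\big||Z|^2-d\big|\le4\sqrt{dx}$ and $|\ip aZ|\le|a|\sqrt{2x}$. Now use
$|Y|^2-T=u(|Z|^2-d)+2\sqrt u\ip aZ$, together with $ud\le T$ and
$2\sqrt u|a|\le T/\sqrt d$.
\end{proof}

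\subsection{Gaussian polynomials}
The following facts are standard~\cite{Janson}. If $P$ is a vector-valued
polynomial of degree at most $t$ in standard Gaussians, and $p\ge2$, then
\begin{equation}\label{eq:hyper}
(\EE|P|^p)^{2/p}\le(p-1)^t\,\EE|P|^2,\qquad\EE|\nabla P|^2\le t\,\EE|P|^2 .
\end{equation}
(The vector form of hypercontractivity follows from the scalar form and
Minkowski's inequality.) The vector $Z+\mathrm iG$ is circularly symmetric, and
Wick's formula gives $\EE|\ip q{(Z+\mathrm iG)^{\otimes s}}|^2\le2^ss!\,|q|^2$.
Hence
\begin{equation}\label{eq:psi}
\EE\,\Psi_E(a+Z,G)=P_Ea^{\otimes s}/\sqrt{s!},\qquad\EE|\Psi_E(Z,G)|^2\le2^s\dim E .
\end{equation}
The normalized Hermite tensors
$\mathsf H_s(x)=\EE(x+\mathrm iG)^{\otimes s}/\sqrt{s!}$ satisfy
\begin{equation}\label{eq:hermite}
\EE\Big(\sum_s\ip{q_s}{\mathsf H_s(Z)}\Big)^2\le\sum_s|q_s|^2,\qquad
e^{\ip ax-|a|^2/2}=\sum_{s\ge0}\frac{\ip{a^{\otimes s}}{\mathsf H_s(x)}}{\sqrt{s!}} .
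\end{equation}
Let $\mathsf h_\beta$, $\beta\in\mathbb N^d$, be the orthonormal Hermite
polynomials, and write $|\beta|$ for the total degree. Mehler's formula says that
if $X,X'$ are jointly Gaussian standard vectors with cross-covariance $rI$, then
$\EE\,\mathsf h_\beta(X)\mathsf h_{\beta'}(X')=r^{|\beta|}\mathbf 1\{\beta=\beta'\}$.

\begin{Lemma}\label{lem:scale}
If $P$ has degree at most $t$ on $\RR^d$ and $|u-1|\le1/2$, then
\[
\EE|P(\sqrt uZ)|^2\le(2A+1)^te^{(u-1)^2d/A}\,\EE|P(Z)|^2 .
\]
\end{Lemma}
\begin{proof}
Let $x=u-1$ and $\beta=1/A$. A Gaussian integral gives
\[
\int(\phi_{0,u}/\phi)^{1+\beta}\phi=\big((1+x)^\beta(1-\beta x)\big)^{-d/2}\le e^{\beta x^2d}.
\]
Apply H\"older's inequality with exponents $1+\beta$ and $1+A$, and
then~\eqref{eq:hyper} with $p=2A+2$.
\end{proof}

\section{Fitting from a list of frames}\label{app:fit}
\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\bar\gamma$ be the average of the frames' Gaussians, let $\mathcal Q$ be the
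convex hull of all atoms, and let $\Lambda=JS/\beta$. Replace each component of
weight at least $\alpha$ by its atom, and the others by $0$. This gives
$q^*\in\mathcal Q$ with $\|f-q^*\|_1\le\beta$. For $q\in\mathcal Q$ write
$\bar q=q+\beta\bar\gamma$. Then $|\Phi|^2/\bar q\le\Lambda$ for every frame
$\Phi$, so $0\le q'/\bar q\le\Lambda$ for all $q'\in\mathcal Q$.

\textsc{Fit} starts from $q=0$. In each round it uses fresh samples to estimate
all the matrices $\EE_f[\Phi\Phi^\top/\bar q]$ to spectral error $\beta$. If no
estimate has an eigenvalue above $1+2\beta$, it returns $\hat f=\bar q$. Otherwise
a top eigenvector gives an atom $a$ with $\EE_f[a/\bar q]\ge1+\beta$, and it
replaces $q$ by $q+\lambda(a-q)$, where $\lambda=\beta/(2\Lambda^2)$.

Since $\EE_f[q/\bar q]\le1$, an update raises the potential
$\EE_f\log(\bar q/(\beta\bar\gamma))$ by
\[
\EE_f\log\Big(1+\lambda\frac{a-q}{\bar q}\Big)\ge\lambda\beta-\lambda^2\Lambda^2
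=\frac{\beta^2}{4\Lambda^2}.
\]
The potential lies in $[0,\log(1+\Lambda)]$, so there are at most
$4\Lambda^3/\beta^2$ updates. We halt after that many in any case. The averaged
matrices have Euclidean norm at most $\Lambda$. By Chebyshev's inequality,
$\poly(\Lambda)$ samples per round make all estimates accurate with probability
$0.999$.

At termination $\EE_f[q^*/\bar q]\le1+3\beta$. Let $m=\min(f,q^*)$, so that
$m^2\le fq^*$ and $\int m\ge1-\beta$. Then
\[
\int\frac{(m-\bar q)^2}{\bar q}\le(1+3\beta)-2(1-\beta)+(1+\beta)=6\beta .
\]
By Cauchy--Schwarz, $\|f-\bar q\|_1\le\beta+\sqrt{6\beta(1+\beta)}\le3\sqrt\beta$.
Finally $\bar q\le(JS+1)\bar\gamma$, which permits rejection sampling from
$\bar\gamma$.
\end{proof}

\section{Proofs for the construction of frames}
We begin with the lemma behind Step 2(a) of \textsc{Explore}. It says that a shift
by $a$ cannot greatly increase the second moment of a polynomial unless the
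gradient sometimes points noticeably along $a$.

\begin{Lemma}\label{lem:gradient}
Let $P(y,g)$ be a vector-valued polynomial of degree at most $t$, where $t\ge5$.
Let $u\ge1/2$, $|a|^2\le e^t$ and $L>0$. For $\theta$ uniform on $[0,1]$, let $\Xi$
be the value of $\nabla_y|P|^2$ at $(\theta a+\sqrt uZ,G)$. If
$\Pr(\ip a\Xi>L|\Xi|)\le e^{-4t}$, then
\[
\EE|P(a+\sqrt uZ,G)|^2\le e^{3L\sqrt t+1}\,\EE|P(\sqrt uZ,G)|^2 .
\]
\end{Lemma}
\begin{proof}
Assume $P\not\equiv0$. Fix $\theta$, and let
$S(\theta)=\EE|P(\theta a+\sqrt uZ,G)|^2>0$ and
$\pi(\theta)=\Pr(\ip a\Xi>L|\Xi|)$. By~\eqref{eq:hyper},
$\EE|\nabla_yP|^2\le(t/u)S\le2tS$. Since $|\Xi|\le2|P||\nabla_yP|$,
Cauchy--Schwarz and~\eqref{eq:hyper} with $p=4$ give
\[
\EE|\Xi|\le3\sqrt t\,S,\qquad(\EE|\Xi|^2)^{1/2}\le3^{t+1}\sqrt t\,S .
\]
Therefore
\[
S'(\theta)=\EE\ip a\Xi\le L\,\EE|\Xi|+|a|\sqrt{\pi(\theta)\,\EE|\Xi|^2}
\le\Big(3L\sqrt t+3^{t+1}e^{t/2}\sqrt{t\,\pi(\theta)}\Big)S(\theta).
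\]
Divide by $S$ and integrate over $\theta$. We have $\int_0^1\sqrt\pi\le e^{-2t}$,
and $3^{t+1}\sqrt t\,e^{-3t/2}\le1$ for $t\ge5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
The resource bounds are immediate. Changing $\sigma_i^2$ to $1$ changes the law of
$N_t$ samples by at most $1/N_t$ in total variation, by the KL bound
preceding~\eqref{eq:dist}. So we assume $\sigma_i^2=1$. Since $A$ is large, so is
$t$. Moreover, every factor $C^t$ below is at most $Q^{1/2}$, and
$e^{-R^2/36}=Q^{-A/36}$ is smaller than every explicit power of $Q$ that appears.
We exclude $\cO(tK)$ events, each of probability at most $Q^{-1/2}$ given the
past. The total failure probability is then below $e^{-t}$.

\textbf{The views.} Given component $j$, the three views are jointly Gaussian. Each
has mean $a_j$ and covariance $u_jI$, where
\[
a_j=\sqrt{\tfrac{1+2\kappa}3}\,\mu_j,\qquad
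u_j=\tfrac{1+2\kappa}3\sigma_j^2+\tfrac23(1-\kappa),
\]
and their cross-covariance is $(u_j-1+\kappa)I$. In particular $u_i=1$, and $a_i$
is $\mu_i$ times a factor in $[\frac12,1]$. Let $T_j=u_jd+|a_j|^2$. Let
$\lambda_j=\max_{\evec\in\cD}\ip\evec{a_j}$, which can only grow during the run.

Call $j$ \emph{frequent} if $w_j\ge Q^{-1001}$. Call it \emph{active} in round $s$
if it is frequent, $|T_j-d|\le6\rho d$, and $\lambda_j\le3R$ after Step 2(a) of
that round. We exclude the event that some frequent component supplies no typical
view in Step 1.

\textbf{Active components have variance near $1$.} Let $j$ be active, with typical
view $Y=a_j+\sqrt{u_j}Z$ in Step 1. Then $|Y|\le1.1\sqrt d$ and
$\sqrt{u_j}|a_j|\le T_j/(2\sqrt d)\le\sqrt d$. So
\[
|a_j|^2=\ip{a_j}Y-\sqrt{u_j}\ip{a_j}Z\le3.3R\sqrt d+R\sqrt d/4\le4\rho d .
\]
As $u_j=(T_j-|a_j|^2)/d$, we get $|u_j-1|\le10\rho$.

\textbf{Active components have bounded second moments.} Fix a round, and a frequent
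$j$ with $|u_j-1|\le10\rho$ and $|a_j|^2\le d$. With probability
$w_j^2\ge Q^{-2002}$, both samples in a repetition of Step 2(a) come from $j$, and
then $cY_0+c'Y_0'\sim N(\theta a_j,u_jI)$. Consider Lemma~\ref{lem:gradient} with
$P=\Psi$ and $L=3R$. If its hypothesis fails, then $\lambda_j>3R$ after Step 2(a),
except with probability $\exp(-Qe^{-4t})$. We exclude this exception. So the
hypothesis holds for every active $j$. By Lemmas~\ref{lem:gradient}
and~\ref{lem:scale} and by~\eqref{eq:psi}, every active $j$ satisfies
\begin{equation}\label{eq:second}
\EE_j|\Psi(Y_1,G)|^2\le eQ^9\cdot(2A+1)^tQ^{100}\cdot2^t\dim E
\le Q^{111}\dim E\le Q^{451}.
\end{equation}

\textbf{The matrix being estimated.} The batch in Step 2(b) contains a sample from
an infrequent component with probability $\cO(K/Q)$. If $|T_j-d|>6\rho d$, a
typical view from $j$ violates the norm condition of $\cK$. If $|T_j-d|\le6\rho d$
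and $\lambda_j>3R$, then $u_j\le2$, and a view from $j$ lies in $\cK$ with
probability at most $e^{-R^2/4}$. We may therefore exclude the event that a sample
from an inactive component has $Y_0\in\cK$.

Then $\hat M$ is unchanged if each summand is multiplied by the indicator that its
component is active. The modified summands are i.i.d. By~\eqref{eq:hyper}
and~\eqref{eq:second}, their mean squared norm is at most $9^tQ^{902}$. Let $M$ be
their expectation. By Chebyshev's inequality we may assume
$\|\hat M-M\|\le\eta/2$.

For active $j$ we have $u_j\ge1-\kappa$. The views can then be represented as
$Y_l=\Theta+\sqrt{1-\kappa}\,Z_l$, with $\Theta\sim N(a_j,(u_j-1+\kappa)I)$
independent of the $Z_l$. Put $\pi(\Theta)=\Pr(Y_0\in\cK\mid\Theta)$ and
$\psi(\Theta)=\EE[\Psi(Y_1,G)\mid\Theta]$. By conditional independence,
\begin{equation}\label{eq:M}
M=\sum_{j\text{ active}}w_j\,\EE_j\big[\pi(\Theta)\,\psi(\Theta)\psi(\Theta)^\top\big].
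\end{equation}

\textbf{The dimension of $W_s$.} For active $j$, expand
$\EE_G\Psi(a_j+\sqrt{u_j}x,G)=\sum_\beta c_{j\beta}\mathsf h_\beta(x)$ with
$c_{j\beta}\in E$. By~\eqref{eq:second},
$\sum_\beta|c_{j\beta}|^2\le Q^{111}\dim E$. The correlation between $Y_1$ and
$Y_2$ is $1-(1-\kappa)/u_j\in[0,2\kappa]$. Bounding $\pi$ by $1$ in~\eqref{eq:M}
and applying Mehler's formula,
\[
M\preceq\sum_{j\text{ active}}w_j\sum_\beta(2\kappa)^{|\beta|}c_{j\beta}c_{j\beta}^\top .
\]
The number of $\beta$ with $(2\kappa)^{|\beta|}\ge Q^{-112}$ is at most
\[
Q^{336}\sum_\beta(2\kappa)^{3|\beta|}=Q^{336}(1-8\kappa^3)^{-d}\le Q^{337},
\]
because $\kappa^3d=1000\rho R^2\le1000\sqrt A\,t$. These terms have total rank at
most $KQ^{337}\le Q^{338}$. The other terms have total trace at most $\dim E/Q$.
Hence the number of eigenvalues of $M$ above $\eta/2$, and with it the number of
eigenvalues of $\hat M$ above $\eta$, is at most
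\[
Q^{338}+\frac{2d\dim W_{s-1}}{\eta Q}\le Q^{338}+\tfrac12Q^{339}\le Q^{339}.
\]
So Step 2(c) keeps all of them. In the variant with unit variances and $\kappa=0$,
we have $u_j=1$ and $\Theta=a_j$. Then $M$ has rank at most $K$, and again all of
them are kept. In both cases,
\begin{equation}\label{eq:small}
q^\top Mq\le3\eta/2\quad\text{for every unit vector $q\in E$ orthogonal to $W_s$.}
\end{equation}

\textbf{The fixed component.} Write $a=a_i$, and suppose that $\lambda_i\le R$ at
the end of the run, and hence throughout. First, $|a|^2\le2\rho d$. Otherwise
$|a|\ge25R$, and since $x/\sqrt{d+x}$ is increasing, the typical view $Y$ from
Step 1 would give
\[
\frac{\ip aY}{|Y|}\ge\frac{0.99|a|^2}{1.1\sqrt{d+|a|^2}}
\ge\frac{1.8\rho d}{\sqrt{d+2\rho d}}>R .
\]
So $i$ is active in every round, and its typical views meet the norm condition of
$\cK$. It follows that
\[
\EE_i[1-\pi]\le4e^{-R^2/36}+N_te^{-R^2/2}\le Q^{-500}.
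\]
Let $q$ be as in~\eqref{eq:small}. By~\eqref{eq:psi}, Cauchy--Schwarz,
\eqref{eq:second} and~\eqref{eq:M},
\[
\frac{|\ip q{a^{\otimes s}}|}{\sqrt{s!}}
\le\big|\EE_i[\pi\ip q\psi]\big|+\big|\EE_i[(1-\pi)\ip q\psi]\big|
\le\sqrt{\frac{3\eta}{2w_i}}+\sqrt{Q^{-500}Q^{451}}\le2e^{-5t/2}.
\]
Now $P_{W_s}^\perp a^{\otimes s}=(P_{W_{s-1}}^\perp a^{\otimes(s-1)})\otimes a
+(P_E-P_{W_s})a^{\otimes s}$. By induction on $s$,
\begin{equation}\label{eq:tower}
|P_{W_s}^\perp a^{\otimes s}|\le2e^{-5t/2}\sum_{l=1}^s\sqrt{l!}\,|a|^{s-l}.
\end{equation}

For (b), $|a|\le\sqrt t\le R$, so $\lambda_i\le R$ holds automatically. Also
$\sqrt{l!/s!}\,|a|^{s-l}\le|a|^{s-l}/\sqrt{(s-l)!}\le e^{t/2}$.
So~\eqref{eq:tower} is at most $2te^{-2t}\sqrt{s!}\le e^{-t}\sqrt{s!}$. This proves
(b), since $\mu_i/2$ is $a$ times a factor of at most $1$.

For (a), $|a|\ge B\sqrt t/2\ge\sqrt t$. If $\lambda_i\le R$ at the end,
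then~\eqref{eq:tower} gives $|P_{W_t}a^{\otimes t}|\ge|a|^t/2$. On the other
hand,~\eqref{eq:psi} and~\eqref{eq:second} in round $t$ give
$|P_{W_t}a^{\otimes t}|\le|P_Ea^{\otimes t}|\le t^{t/2}Q^{226}$. Together these say
$(B/2)^t\le2e^{226At}$, which is false. So $\ip\evec a>R$ for some $\evec\in\cD$,
and then $\ip\evec{\mu_i}>R$. \qed

\subsection{Proof of Lemma~\ref{lem:frames}}\label{app:frames}
We first turn directions into a center, and then a tower into a frame.

\begin{Lemma}\label{lem:center}
Let $d\ge A^5t$ and $k,d\le e^{t/10}$. Suppose that $w_i\ge e^{-t/10}$ and
$\sigma_i^2\in[1,1.1]$, and that we are given $X_0\sim p_i$. With $e^{\cO(t)}$
samples and time, one can compute a point $c$ such that
$|c-\mu_i|\le3B\sqrt t$ with probability at least $1-e^{-t/4}$.
\end{Lemma}
\begin{proof}
For independent samples $X,X'$, the difference $X-X'$ is a mixture of the $k^2$
Gaussians $N(\mu_j-\mu_l,(\sigma_j^2+\sigma_l^2)I)$ with weights $w_jw_l$. Run
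\textsc{Explore}$(t)$ on $(X-X')/\sqrt v$ for every $v$ in a grid of $[1,4]$ with
mesh $N_t^{-2}$. Let $\cD$ be the union of the sets of directions, so that
$|\cD|\le4N_t^3$. Draw $e^{t/2}$ more samples, and \emph{accept} such a sample $X$
if
\[
|X-X_0|^2\le3d\qquad\text{and}\qquad\ip\evec{X-X_0}\le R/2\ \text{ for all }\evec\in\cD .
\]
Output the average of the first $d$ accepted samples, or $X_0$ if there are fewer.

Except with probability $\cO(e^{-0.3t})$, at least $d$ of these samples come from
$i$, and none comes from a component of weight below $e^{-0.9t}$. We bound
acceptance probabilities over the pair $(X_0,X)$, which is independent of $\cD$.
A sample from $i$ is rejected with probability at most
$4e^{-R^2/36}+|\cD|e^{-R^2/32}$. Now let $w_j\ge e^{-0.9t}$.
\begin{itemize}
\item If $\sigma_i^2+\sigma_j^2>4$, then by Lemma~\ref{lem:typical} a sample from
$j$ is accepted with probability at most $4e^{-R^2/36}$.
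\item If $\sigma_i^2+\sigma_j^2\le4$ and $|\mu_j-\mu_i|\ge2B\sqrt t$, then
Lemma~\ref{lem:explore}(a) applies for some $v$ in the grid. Except with
probability $e^{-t}$, some $\evec\in\cD$ has $\ip\evec{\mu_j-\mu_i}>R$. A sample
from $j$ is then accepted with probability at most $e^{-R^2/32}$.
\end{itemize}
So except with probability $\cO(e^{-0.3t})$, at least $d$ samples are accepted, and
all accepted samples have $\sigma_j\le2$ and $|\mu_j-\mu_i|\le2B\sqrt t$.

Condition on the labels. For a fixed set of $d$ samples with $\sigma_j\le2$, the
average noise is $N(0,s^2I)$ with $s^2\le4/d$. Its norm exceeds $2+4\sqrt t$ with
probability at most $e^{-2dt}$. There are at most $e^{dt}$ such sets, and
$2+4\sqrt t\le B\sqrt t$. A union bound completes the proof.
\end{proof}

\begin{Lemma}\label{lem:towerframe}
Given a tower of height $t$ and total dimension $D=\sum_s\dim W_s$, one can
construct a map $\Phi$ that, with probability $1-\delta$, is a frame of dimension
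$D$ and size $e^{\cO(t)}D^2$ with the following property. It
$5e^{-t/4}$-captures $N(\mu,I)$ for every $\mu$ such that $|\mu|\le\sqrt t$ and
$|P_{W_s}^\perp(\mu/2)^{\otimes s}|\le e^{-t}\sqrt{s!}$ for all $s\le t$.
Construction and evaluation take time $\poly(d,D,e^t,1/\delta)$.
\end{Lemma}
\begin{proof}
Let $\beta=e^{-t/4}$ and $h(x)=(P_{W_s}\mathsf H_s(x))_{s\le t}\in\RR^D$.
By~\eqref{eq:hermite}, $\EE\,h(Z)h(Z)^\top\preceq I$. Draw and fix
$2^tD/(\beta^2\delta)$ vectors $G_l$, and let $\tilde h(x)$ be the average over $l$
of $(\Psi_{W_s}(x,G_l))_{s\le t}$. This is an unbiased estimate of $h(x)$.
By~\eqref{eq:psi} and Markov's inequality, with probability $1-\delta$ we have
$\EE_Z|\tilde h(Z)-h(Z)|^2\le\beta^2$. Assume this, and put
\[
S=\frac{16\cdot9^tD^2}{\beta^2},\qquad
\Phi=\frac{\sqrt\phi\;\tilde h\;\mathbf 1\{|\tilde h|^2\le S\}}{1+\beta}.
\]
Then $\Phi$ is a frame of size $S$. Since $\EE|\tilde h|^2\le4D$,
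\eqref{eq:hyper} gives
$\EE\big[|\tilde h|^2\mathbf 1\{|\tilde h|^2>S\}\big]\le\EE|\tilde h|^4/S\le\beta^2$.
Hence $\|\ip u\Phi-\sqrt\phi\ip uh\|_2\le3\beta$ for all $|u|\le1$.

By~\eqref{eq:hermite},
$\sqrt{\phi_{\mu,1}/\phi}=\sum_{s\ge0}\ip{q_s}{\mathsf H_s}$ with
$q_s=e^{-|\mu|^2/8}(\mu/2)^{\otimes s}/\sqrt{s!}$. The numbers $|q_s|^2$ are the
Poisson probabilities with mean $|\mu|^2/4\le t/4$. So $u=(P_{W_s}q_s)_{s\le t}$
has $|u|\le1$, and $\sum_{s>t}|q_s|^2\le4^{-t}e^{3t/4}\le e^{-t/2}$. Therefore
\[
\big\|\sqrt\phi\ip uh-\sqrt{\phi_{\mu,1}}\big\|_2^2\le te^{-2t}+e^{-t/2}\le4\beta^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
Let $t=\lceil100\log(kd/\alpha)\rceil$, $t'=81B^2t$ and $\zeta=N_{t'}^{-2}$.

(a) We describe one trial, and follow a component $i$ with $w_i\ge\alpha$. Draw
samples $X,X',X_0$, choose $v$ uniformly from $(0,|X-X'|^2/d)$, and divide all
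samples by $\sqrt v$. With probability at least $\alpha^3$, all three samples come
from $i$. By the Paley--Zygmund and Markov inequalities,
$\chi_d^2/d\in[\frac12,24]$ with probability at least $1/24$. So with probability
$\Omega(\alpha^3\zeta)$, the sample $X_0$ comes from $i$ and the rescaled variance
$\sigma_i^2$ lies in $[1,1+\zeta]$. Condition on this event.

If $d\ge A^5t'$, compute $c$ by Lemma~\ref{lem:center}, and run
\textsc{Explore}$(t')$ on samples translated by $-c$. If $d<A^5t'$, let $c=X_0$, so
that $|c-\mu_i|^2\le4d$ with probability at least $1/2$. In this case use the tower
of height $4A^5t'$ in which $W_s$ consists of all symmetric tensors. It has
$\dim W_s\le2^{d+s}=e^{\cO(t)}$, and the coordinates of $P_{W_s}x^{\otimes s}$ are
scaled monomials.

In both cases, with probability at least $1/2$, the vector $\mu_i-c$ and the tower
satisfy the conditions of Lemma~\ref{lem:towerframe}. By~\eqref{eq:dist}, the
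resulting frame, mapped back to the original coordinates, captures $p_i$ with error
at most $5e^{-t'/4}+\sqrt d\,\zeta\le\alpha$. Perform
$J=C\alpha^{-3}\zeta^{-1}\log(k/\alpha)$ independent trials, with
$\delta=\alpha/(2J)$ in Lemma~\ref{lem:towerframe}. All costs are $e^{\cO(t)}$.

(b) Here $d\ge A^5t'$ and no rescaling is needed. Draw $e^{t/50}$ samples, and apply
Lemma~\ref{lem:center} with each of them as $X_0$. Except with probability
$\cO(e^{-0.07t})$, every component of weight at least $\alpha$ is represented, none
of weight below $e^{-t/10}$ is, and every computed point is within $3B\sqrt t$ of
the mean of its $X_0$. Keep a maximal set of these points with pairwise distances
above $6B\sqrt t$. It has at most $k$ elements, and every mean of weight at least
$\alpha$ is within $9B\sqrt t=\sqrt{t'}$ of one of them. Around each kept point, run
the variant of \textsc{Explore}$(t')$ with $\kappa=0$, and apply
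Lemma~\ref{lem:towerframe} with $\delta=e^{-t}$. Each frame has dimension at most
$1+kt'$, and the total failure probability is below $\alpha$.
\end{proof}

\section{Proofs for the dimension reduction}
\subsection{Proof of Lemma~\ref{lem:pca}}\label{app:pca}
If $nw_i\ge4$, Chebyshev's inequality gives $\Pr(i\notin\mathcal I)\le4/(nw_i)$.
Otherwise $w_i<4/n$. This proves the first claim.

Suppose $d\ge C\log n$. Split the coordinates into two halves, of sizes $d_1$ and
$d_2$. We find a subspace of dimension at most $k$ in the first half. The second
half is treated symmetrically, and $V$ is the sum of the two subspaces.

Let $\sigma(l)$ be the standard deviation of the component of sample $l$. Let
$s_l\sqrt{d_2}$ be the distance from sample $l$ to its nearest neighbor, measured in
the second half. A noncentral $\chi^2$ variable stochastically dominates the central
one. So by~\eqref{eq:lm} and a union bound over pairs, with probability $0.999$ we
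have $s_l\ge\sigma(l)/2$ for all $l$, and $s_l\le2\sigma(l)$ whenever the component
of $l$ is in $\mathcal I$.

Condition on the labels and on the second half. Let $\mathsf X$ be the matrix whose
$l$-th row is the first half of sample $l$, divided by $s_l$. Take the span $V_1$ of
the top $\min(k,d_1)$ eigenvectors of $\mathsf X^\top\mathsf X$. We have
$\mathsf X=\mathsf M+\Delta\mathsf Z$, where $\mathsf M$ has rank at most
$\min(k,d)$, $\Delta$ is diagonal with $\|\Delta\|\le2$, and $\mathsf Z$ is a
standard Gaussian matrix. Let $\Pi$ project on the column space of $\mathsf M$, and
let $\Sigma=\Delta(I-\Pi)\Delta$. Then
\[
\mathsf X^\top\mathsf X=\mathsf X^\top\Pi\mathsf X+\mathsf Z^\top\Sigma\mathsf Z .
\]
Apply~\eqref{eq:lm} with $x=Cd$ on a $\frac14$-net of the unit sphere with at most
$9^d$ points~\cite[Lemmas 5.2 and 5.4]{Ver}. With probability $0.999$,
\[
\|\mathsf Z^\top\Sigma\mathsf Z-(\tr\,\Sigma)I\|\le C\sqrt{nd},\qquad
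\|\Pi\Delta\mathsf Z\|^2\le Cd .
\]
As $\mathsf X^\top\Pi\mathsf X$ has rank at most $k$, all eigenvalues of
$\mathsf X^\top\mathsf X$ after the $k$-th are at most $\tr\,\Sigma+C\sqrt{nd}$. So
every unit vector $\evec\perp V_1$ has $|\Pi\mathsf X\evec|^2\le C\sqrt{nd}$. Since
$\mathsf M=\Pi\mathsf X-\Pi\Delta\mathsf Z$, also $|\mathsf M\evec|^2\le C\sqrt{nd}$.
Writing $\mu_i'$ for the first half of $\mu_i$, we conclude that
\[
\sum_{i\in\mathcal I}\frac{nw_i}2\cdot\frac{|P_{V_1}^\perp\mu_i'|^2}{4\sigma_i^2}
\le|\mathsf MP_{V_1}^\perp|^2\le k\|\mathsf MP_{V_1}^\perp\|^2\le Ck\sqrt{nd}.
\]
For equal variances, use all coordinates at once with $s_l=\sigma$. The eigenvectors
do not depend on $\sigma$, so it need not be known. \qed

\subsection{Proof of Lemma~\ref{lem:radial}}\label{app:radial}
We use the coordinates~\eqref{eq:coords}. Densities of $\xi$ are taken with respect
to the image of Lebesgue measure under $x\mapsto\xi$. A $U$-radial density on
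$\RR^d$, such as $p_i^U$, is then also the density of its $\xi$.

\begin{Lemma}\label{lem:highdim}
Let $d'\ge d/2$ and $\sum_iw_i|b_i|^2\le1$. Under $f$, let $g$ be the density of
$\xi$, and let $\mvec=g\,\EE[\omega\mid\xi]$. Then
\begin{enumerate}
\item[(a)] $\|g-f_U\|_1\le Cd^{-1/2}$;
\item[(b)] $\int|\mvec-\sum_iw_ip_i^Ub_i|\le Cd^{-1/4}$;
\item[(c)] $\|f-f_H\|_1\le\sum_iw_i|b_i|^2+\int|P_H^\perp\mvec|+Cd^{-1/4}$ for all
$H\supseteq U$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $g_i$ be the density of $\xi$ under $p_i$. Under $p_i$, the vectors $y$ and
$z$ are independent, and $|z|^2/\sigma_i^2$ is a $\chi^2_{d'+2J}$ variable, where
$J$ is Poisson with mean $|b_i|^2/2$. The $\ell_1$ distance between $\chi^2_{m+2}$
and $\chi^2_m$ equals $\EE|\chi^2_m/m-1|\le\sqrt{2/m}$. Hence
$\|g_i-p_i^U\|_1\le|b_i|^2/\sqrt{d'}$, which gives (a). Since this distance is also
at most $2$, it is at most $C|b_i|d^{-1/4}$.

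(b) Fix $i$ and scale so that $\sigma_i=1$. Given $\xi$, the unit vector
$\omega/\sqrt{d'}$ has the von Mises--Fisher law with direction $b_i$ and
concentration $\varkappa=r\sqrt{d'}|b_i|$. The length of its mean is the Bessel
ratio $a_{d'/2}$, where $a_p=I_p(\varkappa)/I_{p-1}(\varkappa)$~\cite{MJ}. The
recurrence $1/a_p=2p/\varkappa+a_{p+1}$ gives
$d'/\varkappa\le1/a_{d'/2}\le d'/\varkappa+\varkappa/d'$. So
$\EE_i[\omega\mid\xi]=\lambda_ib_i$ with
\[
\frac r{1+r^2|b_i|^2/d'}\le\lambda_i\le r,\qquad\text{and hence}\qquad
|\lambda_i-r|\le r\min\big(1,r|b_i|/\sqrt{d'}\big).
\]
We have $\EE_ir^2=1+|b_i|^2/d'$. Treating $|b_i|^2\le d'$ and $|b_i|^2>d'$
separately, $\EE_i|\lambda_i-r|\le2|b_i|/\sqrt{d'}$. Also
$\EE_i|r-1|\le(\sqrt2+|b_i|)/\sqrt{d'}$. As $\mvec=\sum_iw_ig_i\lambda_ib_i$, the
integral in (b) is at most
\[
\sum_iw_i|b_i|\big(\EE_i|\lambda_i-1|+\|g_i-p_i^U\|_1\big)\le Cd^{-1/4}.
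\]

(c) In Lemma~\ref{lem:taylor}, write $z=r\omega$ and average first over $\omega$,
which is uniform on the sphere of radius $\sqrt{d'}$. Since $\EE|\ip c\omega|\le|c|$,
the integral there is at most $\int|P_H^\perp\sum_iw_ip_i^U(r/\sigma_i)b_i|$.
Replacing $r/\sigma_i$ by $1$ costs at most $\sqrt{2/d'}$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Let $\alpha=\Gamma^{-24}$ and $\ell=\log\Gamma$. The procedure below uses
$\Gamma^{C}$ samples, with $C$ independent of $C_2$, and this is at most $d^{1/8}$
for large $C_2$. It reads only their $\xi$. By Lemma~\ref{lem:highdim}(a), at a cost
of $0.001$ in probability, we may assume that they come from $f_U$.

\emph{Scales.} Draw $\Gamma^{25}$ samples. By~\eqref{eq:lm}, with probability
$0.999$ each of them has $|\log(r^2/\sigma_j^2)|\le\ell/\sqrt d$, where $j$ is its
component, and every component of weight at least $\alpha$ appears. Keep a maximal
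set of the values $r^2$ whose logarithms differ pairwise by more than
$2\ell/\sqrt d$. This gives at most $k$ \emph{scales}. Each $i$ with $w_i\ge\alpha$
has a scale $s$ with $|\log(\sigma_i^2/s)|\le3\ell/\sqrt d$.

\emph{Frames on $U$.} Fix a scale $s$. Map a sample to $y/\sqrt s$ if
$|\log(r^2/s)|\le d^{-1/4}$, and otherwise to a fresh standard Gaussian in $U$.
Within a component $y$ and $r$ are independent, so the result is a mixture of $k+1$
spherical Gaussians. A component with $|\log(\sigma_j^2/s)|>2d^{-1/4}$ is retained
with probability $e^{-\Omega(\sqrt d)}$. A component with
$|\log(\sigma_i^2/s)|\le3\ell/\sqrt d$ is retained with probability at least $1/2$.
By~\eqref{eq:dist}, setting all variances to $1$ changes this mixture by at most
$C\Gamma^{15}d^{-1/4}$ in $\ell_1$. For large $C_2$ we may make this change for all
samples used, at a cost of $0.001$ in probability.

Apply Lemma~\ref{lem:frames}(b) with accuracy $\alpha/2$. Its condition on the
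dimension holds because $\dim U\ge\Gamma$. After undoing the scaling we have at most
$k+1$ frames $\Phi$ on $U$ for each scale, each of dimension $\cO(k\ell)$.

\emph{Frames on $\RR^d$.} For each such $\Phi$, with scale $s$, let $\log v$ range
over a grid of mesh $\alpha/\sqrt d$ in the interval $\log s\pm3\ell/\sqrt d$. Form
the $U$-radial frames $\Phi(y)\sqrt{\phi_{0,v}(z)}$. Their number and size are
$\Gamma^{\cO(1)}$. By~\eqref{eq:dist}, each $p_i^U$ with $w_i\ge\alpha$ is
$C\alpha$-captured by one of them. So \textsc{Fit} returns a $U$-radial $\hat q$ with
$\|\hat q-f_U\|_1\le C\sqrt{k\alpha}\le\Gamma^{-11}$.

Let $\cG$ be spanned by the entries of the matrices
$\Phi(y)\Phi(y)^\top\phi_{0,v}(z)$. There are $\cO(k^4\ell^3/\alpha)\le\Gamma^{29}$
of them. Put
\[
\nu_0=\Gamma^{-4}\sum_\Phi|\Phi(y)|^2\max_v\phi_{0,v}(z),
\]
where the maximum is over the grid for $\Phi$. Every atom lies in $\cG$ and is at
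most $\Gamma^4\nu_0$, which proves (b). Finally,
$\int|\partial\phi_{0,v}/\partial\log v|\,dz=\frac12\EE|\chi^2_{d'}-d'|\le\sqrt d$.
Hence $\int\max_v\phi_{0,v}\le1+6\ell$, and
$\int\nu_0\le\Gamma^{-4}\cdot\cO(k^3\ell^2)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regress}}\label{app:regress}
Let $\hat\EE$ denote the average over the copies. Let $F_1',F_2',\dots$ be an
orthonormal basis of the span of the $F_i$ in $L^2(\tilde g)$. It has at most $k$
elements, and $\EE|F_a'(\xi)\omega|^2=d$ for each of them. By Markov's inequality,
with probability $0.99$,
\[
\sum_a\big|(\EE-\hat\EE)[F_a'(\xi)\omega]\big|^2\le\eps^2 .
\]
Assume this, and let $H$ be as in the statement. Put
$T=P_H^\perp\tilde\mvec/\nu=\sum_iF_i\,P_H^\perp c_i$ and
$\mathcal E^2=\int|T|^2\nu$. Then $|T|\le\tau$, so
$\int|T|^2\tilde g\le\mathcal E^2+\eps^2$. By the assumption on $H$ we have
$\hat\EE\ip{T(\xi)}\omega=0$. Expanding $T$ in the basis $F_a'$ and using
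Cauchy--Schwarz,
\[
\int\ip T\mvec=(\EE-\hat\EE)\ip{T(\xi)}\omega
\le\eps\Big(\int|T|^2\tilde g\Big)^{1/2}\le\eps(\mathcal E+\eps).
\]
Therefore
$\mathcal E^2=\int\ip T{\tilde\mvec}\le\eps(\mathcal E+\eps)+\tau\int|\mvec-\tilde\mvec|
\le\eps\mathcal E+2\eps^2$, which gives $\mathcal E\le2\eps$. Finally,
\[
\int|P_H^\perp\mvec|\le\int|T|\nu+\eps^2\le2\mathcal E+\eps^2\le5\eps .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $d<\Gamma^{C_2}$, the theorem is Corollary~\ref{cor:poly}. So let
$d\ge\Gamma^{C_2}$. Then $d\ge C\log n$, and Lemma~\ref{lem:pca} applies in Step 2.

Steps 3--5 use at most $110kd/\eps^2$ samples, and the expected weight outside
$\mathcal I$ is at most $4k/n=4\eps^2/(C_1kd)$. So for large $C_1$, with probability
$0.98$ that weight is at most $\eps^2$ and none of these samples comes from outside
$\mathcal I$. By coupling, we may replace $f$ by its conditional distribution given
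$\mathcal I$, at a cost of $2\eps^2$ in $\ell_1$. With
$b_i=P_V^\perp\mu_i/\sigma_i$, Lemma~\ref{lem:pca} then gives
\[
\sum_iw_i|b_i|^2\le\eps,\qquad\text{and hence}\qquad\sum_iw_i|b_i|\le1 .
\]

Thus Lemma~\ref{lem:radial} applies in Step 3. We check the conditions of
Lemma~\ref{lem:regress} with
\[
\tau=\Gamma^4,\qquad F_i=h_i/\nu,\qquad
\tilde\mvec=\sum_{i:\,w_i\ge\Gamma^{-24}}w_ih_ib_i .
\]
First, $\int\nu\le3$, and $h_i\le\tau\nu$ gives $|\tilde\mvec|\le\tau\nu$. Second, by
Cauchy--Schwarz the omitted components have $\sum w_i|b_i|\le\sqrt{k\Gamma^{-24}}$.
So Lemma~\ref{lem:highdim}(b) gives
\[
\int|\mvec-\tilde\mvec|\le Cd^{-1/4}+\Gamma^{-23}+\sqrt{k\Gamma^{-24}}
\le\Gamma^{-6}\le\eps^2/\tau .
\]
Third, $|\omega|^2\le d$, so $\tilde g\le g$, and Lemma~\ref{lem:highdim}(a) gives
\[
\int(\tilde g-\nu)_+\le\|g-\hat q\|_1\le Cd^{-1/2}+\Gamma^{-11}
\le\Gamma^{-10}\le\eps^2/\tau^2 .
\]
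The subspace $H$ of Step 4 contains the required vectors, because $h_i\in\cG$.
Lemmas~\ref{lem:regress} and~\ref{lem:highdim}(c) now give
$\|f-f_H\|_1\le6\eps+Cd^{-1/4}$.

We have $H\supseteq V$ and $\dim H\le\lceil\Gamma\rceil+\Gamma^{29}\le\Gamma^{30}$. So
Lemma~\ref{lem:radial} applies again in Step 5, and its output is within
$\Gamma^{-11}$ of $f_H$. The total error is at most $7\eps$, and the failure
probability is at most $0.01+0.02+0.02+0.01+0.02<0.1$.

In this case the algorithm uses $\cO(k^2d/\eps^2)$ samples. Step 2 takes time
$\cO(n^2d)=d^3\Gamma^{\cO(1)}$, and the other steps take time $d^2\Gamma^{\cO(1)}$.
The claims on evaluation and sampling follow from Lemma~\ref{lem:fit}. \qed

\end{document}
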